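# A sharp knot threshold for the deficiency of monotone spline estimation in the partly linear model

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20

**Keywords:** Deficiency; Isotonic regression; Likelihood ratio test; Monotone B-splines; Second-order efficiency

## Abstract

Consider the normal partly linear model whose nonparametric component is smooth with a positive derivative. The monotone spline, unconstrained spline and isotonic estimators of the regression parameter are all asymptotically efficient. We ask how many observations each of them loses relative to the information bound. With $k$ equal knot intervals, $n^{1/4}\le k\le n^{1/2}$, the unconstrained estimator loses order $k$. The monotone spline estimator has the same loss below an explicit threshold $k_n^*$ of order $(n/\log n)^{1/3}$. For $k\sim\theta k_n^*$ with $\theta>1$, it loses $n^{(2-\theta^{-3})/3+o(1)}$, under a nondegeneracy condition on the derivative of $E(X|Z)$. For $k$ of order $n^{1/3}$ or larger, and for the isotonic estimator, we find the limit of the loss divided by $n^{2/3}$. This limit is positive if a component of $E(X|Z)$ is monotone and nonconstant. In these cases the loss also determines the excess size of the likelihood ratio test with known variance. If $E(X|Z)$ is constant, the constraint instead reduces the loss once $k$ reaches order $n^{1/3}$.

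## 1. Introduction

This paper concerns the cost of imposing a correct monotonicity constraint in the partly linear model

$$Y=X^T\beta_0+\psi_0(Z)+\varepsilon. \tag{1}$$

Here $X\in\mathbb R^d$, $Z\in[0,1]$, the unknown function $\psi_0$ is increasing, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$.

Without a shape constraint, estimation of $\beta_0$ is understood beyond the first order. Linton [14] obtained second-order approximations for estimators based on local smoothing, and Golubev and Härdle [9] studied the second-order minimax risk. Cattaneo et al. [2] showed that, under homoscedasticity, a series estimator with $k$ terms has its variance inflated by the factor $(1-k/n)^{-1}$. Each basis function therefore costs about one observation.

For monotone $\psi_0$, Huang [11] proved efficiency of the isotonic maximum likelihood estimator. Lu [15] proposed B-splines with ordered coefficients, and obtained efficiency together with a chi-square limit for the likelihood ratio. Boente et al. [1] developed robust versions. Monotone regression splines are known to be rather insensitive to the choice of knots (Meyer [16]). With sufficiently few knots they coincide asymptotically with unconstrained splines; see, for example, Wang et al. [19]. At the second order, Cheng and Kosorok [4] bounded the remainder in the linear expansion of a general profile likelihood estimator by $O_p(n^{-1/6})$ when the nuisance estimator has a cube-root rate. They conjectured that this bound is sharp.

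These results do not rank the estimators, although the simulations in [15] show a large difference between the isotonic and spline estimators of $\beta_0$. We therefore ask how many observations the monotone spline estimator loses, and how this number depends on the knots. We know of no previous treatment of this question.

The answer involves an effect that linear sieves do not have. Let $h(z)=E(X|Z=z)$. At a trial value $\beta$, the spline is in effect fitted to $\psi_0-(\beta-\beta_0)^Th$. When this function is steeper, fewer constraints bind and more noise is fitted. The profile likelihood thus favors values of $\beta$ that make it steeper. We locate, with the exact constant, the number of knots at which the resulting bias overtakes the usual variance inflation. We then follow the loss from order $n^{1/3}$, through every intermediate power of $n$, to order $n^{2/3}$. Both knot counts considered in [15], $n^{1/3}$ and $n^{2/5}$, are asymptotically above the threshold.

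Section 2 defines the estimators and their deficiency. Section 3 states the results, and Section 4 compares one of them with published simulations. Section 5 lists remaining problems. Proofs are in the Appendix.

## 2. Method and notation

Fix an order $l\ge2$ and divide $[0,1]$ into $k=k_n$ equal intervals. Let $B_1,\dots,B_{k+l-1}$ be the B-splines of order $l$ with simple interior knots and $l$-fold boundary knots. Write $\mathcal S_n$ for their span and

$$\mathcal M_n=\Big\{\sum_j\alpha_jB_j:\ \alpha_1\le\dots\le\alpha_{k+l-1}\Big\}.$$

This is the sieve of [15], without its auxiliary bound on $\max|\alpha_j|$. Given a random sample from (1), we maximize

$$l_n(\beta,\psi)=-\sum_{i=1}^n\{Y_i-X_i^T\beta-\psi(Z_i)\}^2/(2\sigma^2)$$

over $\beta\in\Theta$ and over one of three classes of functions $\psi$. The resulting estimator of $\beta_0$ is denoted by $\hat\beta_n$ for $\mathcal M_n$, by $\tilde\beta_n$ for $\mathcal S_n$, and by $\check\beta_n$ for the class of all nondecreasing functions. Ties are resolved by any measurable rule.

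Put $U=X-h(Z)$ and $\Sigma=EUU^T$, so that the efficient information is $\Sigma/\sigma^2$. In the spirit of Hodges and Lehmann [10], define the risk and the *deficiency* of an estimator $\beta_n$ by

$$R_n(\beta_n)=\frac{E(\beta_n-\beta_0)^T\Sigma(\beta_n-\beta_0)}{d\sigma^2},\qquad D_n(\beta_n)=n-\frac1{R_n(\beta_n)}.$$

The risk of $\beta_n$ then equals the information bound for a sample of size $n-D_n(\beta_n)$. We also use the oracle

$$\bar\beta_n=\beta_0+\Big(\sum_iU_iU_i^T\Big)^{-1}\sum_iU_i\varepsilon_i,$$

which maximizes the likelihood in the least favorable submodel.

## 3. Asymptotic results

We use the following conditions.

(C1) $n^{1/4}\le k\le n^{1/2}$.

(C2) $\psi_0$ and $h$ are twice continuously differentiable, and $\psi_0'>0$ on $[0,1]$.

(C3) $\Theta$ is compact and convex, with $\beta_0$ in its interior.

(C4) $Z$ has a continuous, positive density $f$ on $[0,1]$.

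(C5) $\Sigma$ is positive definite, $\sup_zE(e^{c|U|^2}|Z=z)<\infty$ for some $c>0$, and $v(z)=d^{-1}E(U^T\Sigma^{-1}U|Z=z)$ is continuous.

(C6) Some linear combination of the components of $h$ has a positive derivative at every minimizer of
$$\rho(z)=\psi_0'(z)\sqrt{f(z)}/\sigma.$$

**Remark 1.** The lower bound in (C1) makes the spline approximation error negligible. The moment bound in (C5) covers bounded covariates and the normal covariates simulated in [15]. Condition (C6) is used only in Theorem 1(c). It holds whenever $\rho$ has a unique minimizer $z_*$ and $h'(z_*)\ne0$.

Define

$$c_l=\frac1\pi\int_{-\pi}^{\pi}\frac{1-\cos x}{E_l(x)}\,dx,\qquad E_l(x)=\sum_{j\in\mathbb Z}\Big(\frac{\sin(x/2)}{x/2+\pi j}\Big)^{2l}.$$

For example, $c_2=6(\sqrt3-1)$. The threshold is

$$k_n^*=\Big(\frac{3n\min_z\rho(z)^2}{c_l\log n}\Big)^{1/3}.$$

**Theorem 1 (Knot threshold).** *Assume (C1)–(C5).*

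*(a) The unconstrained estimator satisfies $D_n(\tilde\beta_n)\sim k\int_0^1v(z)\,dz$.*

*(b) If $k/k_n^*\to\theta\in[0,1)$, then $D_n(\hat\beta_n)/D_n(\tilde\beta_n)\to1$.*

*(c) If $k/k_n^*\to\theta\in[1,\infty)$ and (C6) holds, then*

$$D_n(\hat\beta_n)=n^{(2-\theta^{-3})/3+o(1)}.$$

*This remains true for $\theta=\infty$ if $k=O(n^{1/3})$ and some linear combination of the components of $h$ has a positive derivative throughout $[0,1]$.*

**Remark 2.** The constraints begin to bind before the threshold is reached. For $2^{-1/3}<\theta<1$, the unconstrained fit lies outside $\mathcal M_n$ with probability tending to one, but part (b) still applies.

When $k$ is of order $n^{1/3}$, the deficiency is described by a variational problem for cardinal splines. Let $B$ be the cardinal B-spline of order $l$ on $[0,l]$, and let $W$ be a two-sided standard Brownian motion. For an integer $T\ge1$ and $a>0$, put

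$$F_T(a)=\sup\Big\{2\int_0^Tw\,dW-\int_0^Tw^2:\ w=\sum_{j=1-l}^{T-1}w_jB(\cdot-j),\ \ w_{j+1}-w_j\ge-a\Big\}.$$

**Lemma 1.** *The limit $\gamma(a)=\lim_{T\to\infty}EF_T(a)/T$ exists. It is concave and continuously differentiable, and $0<a\gamma'(a)<\gamma(a)<1$.*

Let $M=E\max_u\{W(u)-u^2/2\}=0.99619\ldots$; see Janson et al. [12]. Set

$$\Phi_\kappa(x)=\kappa\gamma(\kappa^{-3/2}x)\quad(0<\kappa<\infty),\qquad\Phi_\infty(x)=2Mx^{2/3},$$

$$b_\kappa=\frac12\int_0^1\Phi_\kappa'(\rho(z))\sqrt{f(z)}\,h'(z)\,dz.$$

**Theorem 2 (Many knots).** *Assume (C1)–(C5) and $k/n^{1/3}\to\kappa\in(0,\infty]$. Then $n^{2/3}(\hat\beta_n-\bar\beta_n)\to-\sigma\Sigma^{-1}b_\kappa$ in probability, $n^{2/3}(E\hat\beta_n-\beta_0)$ has the same limit, and*

$$n^{-2/3}D_n(\hat\beta_n)\to d^{-1}b_\kappa^T\Sigma^{-1}b_\kappa.$$

*The same statements hold for $\check\beta_n$, with $\kappa=\infty$. If some linear combination of the components of $h$ is monotone and nonconstant, then $b_\kappa\ne0$.*

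In particular, for $k\gg n^{1/3}$ the monotone spline and isotonic estimators differ by $o_p(n^{-2/3})$. When $b_\infty\ne0$, the isotonic estimator attains the remainder order $n^{-1/6}$ of [4], and its rescaled remainder converges to a constant.

**Theorem 3 (Constant conditional mean).** *Assume (C1)–(C5), and let $h$ be constant. If $k=o(n^{1/3})$, then $D_n(\hat\beta_n)\sim D_n(\tilde\beta_n)$. If $k/n^{1/3}\to\kappa\in(0,\infty]$, then*

$$n^{-1/3}D_n(\hat\beta_n)\to\int_0^1\{\Phi_\kappa(\rho)-\rho\,\Phi_\kappa'(\rho)\}\,v\,dz>0,\qquad\lim\frac{D_n(\hat\beta_n)}{D_n(\tilde\beta_n)}<1.$$

*For the isotonic estimator,*

$$D_n(\check\beta_n)\sim\frac{2M}3\,n^{1/3}\int_0^1\rho^{2/3}v\,dz. \tag{2}$$

For any of the three estimators, let $\mathrm{lrt}_n$ be twice the profile log-likelihood ratio for testing $\beta=\beta_0$, with $\sigma$ known. Put $m_n=k$ for the spline estimators and $m_n=n^{1/2}$ for the isotonic estimator.

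**Theorem 4 (Likelihood ratio test).** *Assume (C1)–(C5). Let $f_d$ be the $\chi^2_d$ density and $x_\alpha$ its upper $\alpha$-quantile, $0<\alpha<1$. Under the null hypothesis, for every $\eta>0$,*

$$\Pr(\mathrm{lrt}_n>x_\alpha)=\alpha+\{1+o(1)\}\,x_\alpha f_d(x_\alpha)\frac{D_n}n+O(m_nn^{\eta-1}),$$

*where $D_n$ is the deficiency of the corresponding estimator.*

The deficiency term dominates the remainder in Theorem 1(c) when $\theta>1$, and in Theorem 2 when $b_\kappa\ne0$. In those cases the test exceeds its nominal level for all large $n$.

## 4. Numerical results

The simulation design of [15, Section 4.1] has $h=0$. After rescaling $Z$ to $[0,1]$, it gives $\rho(z)=5e^{5z/2}$, $v(z)=3z^2$ and $\sigma^2/\Sigma=3/16$. Formula (2) becomes $D_n(\check\beta_n)\sim7.107\,n^{1/3}$. Table 1 compares the resulting approximation $(3/16)/(n-7.107\,n^{1/3})$ with the mean squared errors reported in [15, Table 1].

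**Table 1.** Mean squared error $\times10^3$ of the isotonic estimator.

| $n$ | Information bound | Approximation from (2) | Simulation in [15] |
|---|---|---|---|
| 50 | 3.75 | 7.87 | 8.27 |
| 100 | 1.88 | 2.80 | 2.85 |

The approximation has no fitted constant and accounts for most of the gap. Since it omits lower-order terms, such close agreement should not be expected in every design.

## 5. Final remarks and future problems

A correct monotonicity constraint can either help or harm estimation of $\beta_0$ at the second order, depending on $E(X|Z)$. The harm described in Theorems 1 and 2 is avoided by estimating $\beta_0$ with unconstrained splines and imposing monotonicity only when $\psi_0$ is refitted.

Several questions remain. We have not identified the factor $n^{o(1)}$ in Theorem 1(c), so $k_n^*$ is not a small-sample tuning rule. If $h$ is nonconstant but $b_\kappa=0$, Theorem 2 gives only $D_n=o(n^{2/3})$. We do not know whether $|b_\kappa|$ increases with $\kappa$ when $h$ is monotone. Finally, our proofs use normal errors and equally spaced knots.

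## Appendix

After dividing $Y$ by $\sigma$ and multiplying $X$ by $\Sigma^{-1/2}$, we may take $\sigma=1$ and $\Sigma=I$. Label the observations so that $Z_1<\dots<Z_n$. A function $g$ is identified with the vector $(g(Z_i))_{i\le n}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. From now on $X$, $H$ and $U$ are the $n\times d$ matrices with rows $X_i^T$, $h(Z_i)^T$ and $U_i^T$. Positive constants $c,C$ may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $x_n\prec y_n$, or $x_n=O_\prec(y_n)$, if $|x_n|\le n^\eta y_n$ w.o.p. for every $\eta>0$. The variables whose expectations we take have polynomially bounded moments of every order. Such bounds therefore pass to moments, with an extra factor $n^\eta$.

By Bernstein's inequality and a union bound over a grid, w.o.p.

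$$\Big|\#\{i:Z_i\in J\}-n\int_Jf\Big|\le(1+n|J|)^{1/2}\log^2n\quad\text{for all intervals }J\subset[0,1]. \tag{A.1}$$

Statements involving only $(Z_i,\varepsilon_i)$ are proved conditionally on an arbitrary sequence of designs satisfying (A.1). They consequently hold uniformly over such designs.

We use standard facts about B-splines; see de Boor [6]. The Greville points $\xi_j$ have spacings between $c/k$ and $1/k$, equal to $1/k$ except near the ends. For $\psi\in C^2$, the spline $\psi^\circ=\sum_j\psi(\xi_j)B_j$ has uniform error $O(k^{-2})$. Hence

$$\|\psi-\psi^\circ\|\le Cn^{1/2}k^{-2}\le C. \tag{A.2}$$

By (A.1) and $L_2$ stability of the basis, the banded matrix $G=((k/n)\langle B_j,B_{j'}\rangle)$ has its spectrum in $[c,C]$. Uniformly over indices at least $l$ from the ends,

$$G_{jj'}=f(\xi_j)\int B(x)B(x+j-j')\,dx+o(1). \tag{A.3}$$

The Toeplitz matrix formed by these integrals has symbol $E_l$.

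For $g=\sum\alpha_jB_j$ and a continuous function $\chi$, put $\chi\odot g=\sum\chi(\xi_j)\alpha_jB_j$. Local support and stability give

$$\|\chi\odot g-\chi g\|\le C\|g\|\sup_{|z-z'|\le l/k}|\chi(z)-\chi(z')|. \tag{A.4}$$

Let $K\subset\mathbb R^n$ be the cone defining the estimator, $\Pi$ the projection onto $K$, and $P$ the projection onto $\mathcal S_n$. The central quantities are

$$e=\Pi(\psi_0+\varepsilon)-\psi_0,\qquad A=H^T(\varepsilon-e).$$

Neither depends on $U$. Lemmas 2 and 3 determine their sizes, and Lemma 5 expresses the deficiency through them.

For splines we also put

$$\tilde g=P(\psi_0+\varepsilon),\qquad q_\delta=\operatorname{dist}(\tilde g,\ \delta\psi_0^\circ+\mathcal M_n),\quad0\le\delta<1.$$

Then $\Pi=\Pi P$ and $q_0\le q_\delta$. Both $q_\delta$ and $\|e\|$ are at most $\|P\varepsilon\|+C\prec k^{1/2}$.

### A.1. Proof of Lemma 1

In this subsection $\|w\|^2=\int_0^Tw^2$, which is comparable to $\sum w_j^2$. Restrictions of admissible splines are admissible. Thus $EF_T(a)$ is subadditive and the limit exists.

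The unconstrained maximizer $w^u$ has centered normal coefficients whose covariance matrix has spectrum in $[c,C]$. Also $\|w^u\|^2\sim\chi^2_{T+l-1}$, and $\|w^u\|^2-F_T(a)$ is the squared distance from $w^u$ to the admissible set. This squared distance is at least $c\sum(w^u_j-w^u_{j+1}-a)_+^2$. Truncating the coefficients shows that it is at most $C\sum(|w^u_j|-a/2)_+^2$. Hence $\gamma(a)<1$, and $\gamma(a)\to1$ as $a\to\infty$.

The objective is concave and the constraints are jointly convex in $(w,a)$, so $\gamma$ is concave and nondecreasing. Substituting $aw$ for $w$ shows that $\gamma(a)/a^2$ is convex in $1/a$. These two properties force the one-sided derivatives of $\gamma$ to agree. Thus $\gamma\in C^1$, and $\gamma'>0$ because its supremum is not attained.

Let $F_T^0(a)$ be the supremum under the additional restriction that $w_j=0$ unless $0\le j\le T-l$. We claim that

$$EF_T^0(a)/T\to\gamma(a). \tag{A.5}$$

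The maximizer $w$ for $F_T(a)$ satisfies $\|w\|\le\|w^u\|$. With probability tending to one, therefore, $\sum w_j^2\le C_0^2T$. Define

$$\chi(x)=\min\{1,\ T^{-3/4}\operatorname{dist}(x,\mathbb R\setminus[l,T-l])\},\qquad\delta=C_0T^{-1/4}/a,$$

and $w_j'=(1-\delta)\chi(j)w_j$. Then $w'_{j+1}-w'_j\ge-(1-\delta)a-C_0T^{-1/4}=-a$, so $w'$ is admissible for $F_T^0(a)$. As in (A.4), $\|w'\|\le(1+CT^{-3/4})\|w\|$. With $W_j=\int_0^TB(\cdot-j)\,dW$, the Cauchy–Schwarz inequality gives

$$\Big|\int_0^T(w-w')\,dW\Big|\le C_0T^{1/2}\Big(\sum_j\{1-(1-\delta)\chi(j)\}^2W_j^2\Big)^{1/2}=O_p(T^{7/8}).$$

Hence $F_T-F_T^0=o_p(T)$. Since $0\le F_T^0\le F_T\le\|w^u\|^2$, (A.5) follows.

The sequence $EF_T^0(a)$ is superadditive, so $\gamma(a)\ge EF_T^0(a)/T$. A tent-shaped coefficient sequence with slopes $\pm a$ has norm of order $aT^{3/2}$. Using it and its negative gives $\gamma(a)\ge caT^{1/2}-Ca^2T^2$ for all large $T$. Therefore $\gamma(a)/a\to\infty$ as $a\downarrow0$. No tangent of the nonnegative concave function $\gamma$ can then pass through the origin, which proves $a\gamma'(a)<\gamma(a)$. ∎

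### A.2. The residual sum of squares with many knots

For $\psi\in C^2$ with $\psi'>0$ and a continuous weight $\lambda>0$, define

$$\Psi(g)=\sum_i\{2\varepsilon_i(g_i-\psi_i)-\lambda_i(g_i-\psi_i)^2\},\qquad\Gamma_K(\psi,\lambda)=\sup_{g\in K}\Psi(g),$$

where the subscript $i$ denotes evaluation at $Z_i$. Related Gaussian suprema appear in Chatterjee [3]. Our use of blocks and cutoffs is borrowed from stochastic homogenization; see Dal Maso and Modica [5].

For the isotonic cone, $A$ is a weighted distance between a cumulative sum diagram and its convex minorant. Such distances were studied by Durot and Tocquet [8] and Kulikov and Lopuhaä [13], and the $L_p$ error of isotonic estimators by Durot [7]. We give a different argument, which also covers splines.

**Lemma 2.** *Let $K=\mathcal M_n$ with $k/n^{1/3}\to\kappa\in(0,\infty]$, or let $K$ be the isotonic cone and $\kappa=\infty$. In every $L_p$, $p<\infty$,*

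$$n^{-1/3}\Gamma_K(\psi,\lambda)\to\int_0^1\lambda^{-1}\Phi_\kappa(\lambda\psi'\sqrt f)\,dz, \tag{A.6}$$

$$n^{-1/3}A\to-b_\kappa,\qquad n^{-1/3}\sum_iv(Z_i)e_i^2\to\int_0^1\{\Phi_\kappa(\rho)-\rho\Phi_\kappa'(\rho)\}v\,dz. \tag{A.7}$$

**Proof.** *Step 1: the isotonic cone.* We have

$$\Psi(g)=2\int_{\mathbb R}\sum_i\{\varepsilon_i-\lambda_i(a-\psi_i)\}(1\{g_i>a\}-1\{\psi_i>a\})\,da.$$

Let $L(a)$ be the maximum of the integrand when $1\{g_i>a\}$ is replaced by $1\{i>j\}$, $0\le j\le n$. The smallest maximizing $j$ is nondecreasing in $a$ and runs from $0$ to $n$. The maximizing sets are therefore, for almost every $a$, the level sets of one monotone vector. It follows that $\Gamma_{\rm iso}=2\int L(a)\,da$.

For $a=\psi(z)$, $L(a)$ is the maximum of a two-sided normal random walk started at $z$, minus the drift $\sum\lambda_i|\psi_i-a|$ accumulated over the steps taken. By (A.1), the drift after $j$ steps is at least $cj^2/n-C$. Embedding the walk in Brownian motion bounds all moments of $n^{-1/3}L(\psi(z))$ uniformly in $z$. It also shows that the maximizer is $O_p(n^{2/3})$ steps from $z$.

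For $z\in(0,1)$, the drift after $un^{2/3}$ steps is $n^{1/3}\{(\lambda\psi'/f)(z)u^2/2+o(1)\}$, uniformly for bounded $u$. Hence

$$n^{-1/3}L(\psi(z))\ \to_d\ \{f/(\lambda\psi')\}^{1/3}(z)\,\max_u\{W(u)-u^2/2\}.$$

The limits at two distinct points are independent, because they arise from disjoint sets of errors.

If $a$ is at distance $x>0$ from the range of $\psi$, the drift is also at least $cjx$. The $L_p$ norm of $L(a)$ is then at most $C\min(n^{1/3},1/x)$, and at most $Ce^{-cx^2}$ for $x\ge1$. These levels contribute $O(\log n)$ in $L_p$.

By dominated convergence, the first two moments of $n^{-1/3}\Gamma_{\rm iso}$ converge to those of the constant $2M\int(f/\lambda)^{1/3}(\psi')^{2/3}$. Its higher moments are bounded by Minkowski's inequality. This proves (A.6) for the isotonic cone.

For splines, $\Psi(\psi^\circ)\le\Gamma_K\le\Gamma_{\rm iso}$, and $\Psi(\psi^\circ)$ is bounded in every $L_p$. It remains to prove convergence in probability.

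*Step 2: splines with $\kappa=\infty$.* Let $K^r$ consist of the monotone step functions on $N=\lceil rn^{1/3}\rceil$ equal cells, $r\ge1$. The representation in Step 1 holds for $K^r$, with $j$ restricted to cell boundaries. On the scale $n^{2/3}$, these form a grid of mesh $O(1/r)$. The restricted maximum lies between $L(a)$ and the value at the nearest grid point, so it obeys the same moment bounds. Localization and continuity of Brownian paths give

$$\lim_{r\to\infty}\limsup_n\,n^{-1/3}E(\Gamma_{\rm iso}-\Gamma_{K^r})=0. \tag{A.8}$$

Fix $r$, and let $g$ maximize $\Psi$ over $K^r$. Comparison with a step approximation of $\psi$ gives $\Psi(g)\ge-O_p(n^{1/3})$. Since $g-\psi$ lies in a fixed space of dimension at most $N+1$, we obtain $\|g-\psi\|^2=O_p(n^{1/3})$. The squared jumps of $g$ therefore sum to at most

$$C(N/n)\|g-\psi\|^2+C/N=O_p(n^{-1/3}).$$

Replace each step $1\{z>x\}$ in $g$ by $\sum_{\xi_j>x}B_j$. This gives $g'\in\mathcal M_n$. The changes occur within $l/k$ of the cell boundaries, so their supports are eventually disjoint. Thus $\|g'-g\|^2=O_p(n^{2/3}/k)=o_p(n^{1/3})$. Moreover, $g'-g$ lies in a fixed space of dimension at most $N$. Hence $\Psi(g')=\Psi(g)+o_p(n^{1/3})$, and (A.8) proves (A.6).

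*Step 3: splines with $\kappa<\infty$.* By (A.2), replacing $\psi$ by $\psi^\circ$ changes $\Gamma_K$ by $O_p(k^{1/2})$. Write $g-\psi^\circ=(k/n)^{1/2}\sum w_jB_j$. Away from the ends, the constraints read

$$w_{j+1}-w_j\ge-\kappa^{-3/2}\psi'(\xi_j)+o(1).$$

Divide $[0,1]$ into blocks of $T\ge2l$ knot intervals, allowing up to $2T$ in the two end blocks. Maximizing separately on each block gives an upper bound. For a lower bound, set $w_j=0$ unless $B_j$ is supported in a single interior block. Each bound is a sum of independent nonnegative terms, stochastically dominated by $C\chi^2_{2T+l}$.

By (A.1), the finite-dimensional problem on an interior block at $z$ converges, uniformly over blocks, to the problem with objective

$$2\sqrt{f(z)}\int_0^Tw\,dW-\lambda(z)f(z)\int_0^Tw^2.$$

Its value is $\lambda^{-1}F_T(\kappa^{-3/2}\lambda\psi'\sqrt f)$ for the upper bound, and the same expression with $F_T^0$ for the lower bound. Apply the weak law of large numbers for fixed $T$. Then let $T\to\infty$ and use (A.5). This proves (A.6).

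*Step 4: derivatives.* The function

$$u\mapsto\Gamma_K(\psi_0+h^Tu,1)=\|\varepsilon\|^2-\operatorname{dist}^2(\psi_0+Hu+\varepsilon,K)$$

is concave, with gradient $-2A$ at zero. The function $x\mapsto\Gamma_K(\psi_0,1+xv)$ is convex, with subgradient $-\sum v(Z_i)e_i^2$ at zero. Each of these derivatives lies between the corresponding left and right difference quotients. Apply (A.6) to the quotients and let their step tend to zero. Since $\Phi_\kappa\in C^1(0,\infty)$, we obtain (A.7). ∎

For the isotonic cone, $\psi_0\in K$ implies $\langle\varepsilon,e\rangle\ge\|e\|^2$. Hence

$$\|e\|^2\le\Gamma_{\rm iso}(\psi_0,1)\prec n^{1/3}. \tag{A.9}$$

### A.3. Rare violations of the constraints

**Lemma 3.** *Let $K=\mathcal M_n$ and $k=O(n^{1/3})$. Suppose that $n\min\rho^2/(c_lk^3\log n)\to\tau\in[0,\infty]$.*

*(a) For fixed $\delta\in(0,1)$ and finite $\tau'\in[0,\tau]$,*
$$q_\delta^2+|A|\prec1+kn^{-(1-\delta)^2\tau'/2}.$$

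*(b) If $\tau<2/3$, then $q_0^2\ge n^{1/3-\tau/2-o(1)}$ with probability tending to one. The same lower bound holds for $|A|$ if, in addition, either $\tau>0$ and (C6) holds, or some linear combination of the components of $h$ has a positive derivative on $[0,1]$.*

*(c) If $k=o(n^{1/3})$, then $Eq_0^2=o(k)$.*

**Proof.** *Step 1: the unconstrained coefficients.* Put $a_n=(n/k^3)^{1/2}$, so that $a_n\ge c$. For fixed $\delta\in[0,1)$, write

$$\tilde g-\delta\psi_0^\circ=(k/n)^{1/2}\sum_jx_jB_j.$$

The vector $x$ is normal with covariance $G^{-1}$. By (A.2),

$$Ex_j=(1-\delta)(n/k)^{1/2}\psi_0(\xi_j)+O(a_nk^{-1/2}).$$

Thus every increment $x_{j+1}-x_j$ has mean at least $ca_n$. Uniformly over indices at least $\log n$ from the ends,

$$E(x_{j+1}-x_j)=\{1-\delta+o(1)\}a_n\psi_0'(\xi_j),\qquad\operatorname{Var}(x_{j+1}-x_j)=\frac{c_l+o(1)}{f(\xi_j)}. \tag{A.10}$$

To obtain the variance, approximate the reciprocal function uniformly on $[c,C]$ by a polynomial. An entry of a fixed polynomial in $G$ involves only boundedly many nearby entries of $G$. By (A.3), the entries of $G^{-1}$ near $(j,j)$ therefore approach those of the Toeplitz matrix with symbol $1/\{f(\xi_j)E_l\}$.

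Truncating each $x_j-Ex_j$ at $\pm ca_n/2$ produces a nondecreasing sequence. The expected squared change is $o(k)$ when $a_n\to\infty$. This proves (c).

*Step 2: distance to the cone.* Put

$$p^\delta=(k/n)^{1/2}\sum_j\Big(\max_{j'\le j}x_{j'}-x_j\Big)B_j.$$

Then $\tilde g+p^\delta\in\delta\psi_0^\circ+\mathcal M_n$. We have $\max|x_j-Ex_j|\le\log n$ w.o.p. On this event each expression in parentheses is at most $2\log n$. It vanishes unless one of the preceding $C\log n$ increments is negative. By (A.10) and the normal tail bound, for every fixed nonempty closed set $J\subset[0,1]$,

$$E\sum_{Z_i\in J}p^\delta(Z_i)^2\le n^{o(1)}\Big[1+k\exp\Big\{-\frac{\{(1-\delta)^2+o(1)\}a_n^2\min_J\rho^2}{2c_l}\Big\}\Big]. \tag{A.11}$$

The distance $q_\delta$ is at most $\|p^\delta\|$ and is a 1-Lipschitz function of $\varepsilon$. Taking $J=[0,1]$ and using Gaussian concentration proves the bound on $q_\delta$ in (a).

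In the other direction, take $\delta=0$. Then $q_0^2\ge c\sum_j(x_j-x_{j+1})_+^2$. If $\tau<\infty$, then $k=n^{1/3+o(1)}$. Apply (A.10) in an arbitrarily small fixed neighborhood of a minimizer of $\rho$. This gives $Eq_0^2\ge n^{1/3-\tau/2-o(1)}$. For $\tau<2/3$, concentration yields the first assertion of (b).

*Step 3: Lagrange multipliers.* Let $w=\Pi\tilde g-\tilde g$, so that $\|w\|=q_0$. We have $\langle w,g\rangle\ge0$ for $g\in K$ and $\langle w,\Pi\tilde g\rangle=0$. Summation by parts gives numbers $\nu_j\ge0$ such that, for every $\alpha$,

$$\Big\langle w,\sum_j\alpha_jB_j\Big\rangle=\sum_j\nu_j\frac{\alpha_{j+1}-\alpha_j}{\xi_{j+1}-\xi_j}. \tag{A.12}$$

Furthermore, $\nu_j=0$ unless coefficients $j$ and $j+1$ of $\Pi\tilde g$ are equal. Put $\Lambda=\sum\nu_j$. Since $\varepsilon-e=(I-P)(\psi_0+\varepsilon)-w$, (A.2) gives

$$A=-\sum_j\nu_j\{h'(\xi_j)+O(k^{-1})\}+O_\prec(1+q_0). \tag{A.13}$$

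By Step 1, $\tilde g+(\log^2n)\psi_0^\circ\in K$ w.o.p. Take its inner product with $w$ and use $\langle w,\tilde g\rangle=-q_0^2$. We obtain, w.o.p.,

$$\Lambda\ge cq_0^2/\log^2n. \tag{A.14}$$

Now fix $\delta>0$, and let $p$ satisfy $\tilde g+p\in\delta\psi_0^\circ+K$. Set $u=p-w=\tilde g+p-\Pi\tilde g$. Wherever $\nu_j>0$, the corresponding coefficient increment of $u$ is at least $c\delta(\xi_{j+1}-\xi_j)$. Thus

$$c\delta\Lambda\le\langle w,p-w\rangle\le\|p\|^2/4.$$

It follows that $\Lambda\le Cq_\delta^2/\delta$. Together with (A.13), this completes (a).

*Step 4: localization of the multipliers.* Let $0<\tau<2/3$, and let $h_1$ be the linear combination in (C6). Choose a neighborhood of the minimizers of $\rho$ on which $h_1'\ge c_0>0$. Choose a Lipschitz function $\chi:[0,1]\to[0,1]$ that equals one outside this neighborhood and vanishes on a smaller neighborhood of the minimizers.

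Take $p=p^\delta$ in Step 3. Then $\|u\|+\|w\|\prec k^{1/2}$, so all B-spline coefficients of $u$ are $O_\prec(kn^{-1/2})=o_p(1)$. Applying (A.12) to $\chi\odot u$ gives

$$\langle w,\chi\odot u\rangle\ge c\delta\sum_j\nu_j\chi(\xi_j)-o_p(1)\Lambda.$$

On the other hand, (A.4) and the pointwise inequality $w(p-w)\le p^2/4$ give

$$\langle w,\chi\odot u\rangle\le\frac14\sum_i\chi(Z_i)p^\delta(Z_i)^2+O_\prec(1).$$

On the support of $\chi$, $\rho$ stays strictly above its global minimum. For small enough $\delta$, (A.11) therefore makes the last bound $O_p(n^{1/3-\tau/2-c})$. By (A.14) and the lower bound on $q_0$, we conclude that $\sum\nu_j\chi(\xi_j)=o_p(\Lambda)$.

Let $A_1$ be the combination of the components of $A$ corresponding to $h_1$. Then (A.13) gives $-A_1\ge\{c_0-o_p(1)\}\Lambda$. If $h_1'>0$ throughout $[0,1]$, this inequality follows directly from (A.13), also for $\tau=0$. In either case (A.14) completes (b). ∎

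### A.4. Active faces

For $y\in\mathbb R^n$, let $P_y$ project onto the span of the smallest face of $K$ containing $\Pi y$. For the two monotone cones, this span consists of the vectors whose coefficients are tied wherever those of $\Pi y$ are tied. For $K=\mathcal S_n$, $P_y=P$.

We have $\Pi y=P_yy$, and the points $y$ sharing a given face form a convex set. Along any line segment, $\Pi$ therefore has derivative $P_y$ except at finitely many points; compare Meyer and Woodroofe [17]. Define

$$y(s,u)=\psi_0+\varepsilon-Xs-Uu,\qquad\mathcal N=\{y(s,u):|s|,|u|\le n^{-1/2}\log^2n\}.$$

By (C5), w.o.p. every $y\in\mathcal N$ is within $n^{-1/2}\log^4n$ of $\psi_0+\varepsilon$ in each coordinate.

**Lemma 4.** *For each of the three cones, uniformly over $y\in\mathcal N$,*

$$\|P_yU\|^2+\|(I-P_y)H\|^2+|U^T(I-P_y)H|\prec m_n. \tag{A.15}$$

*For $K=\mathcal M_n$ and fixed $\delta\in(0,1)$, we also have, uniformly over $\mathcal N$,*

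$$|X^T(I-P_y)H|\prec k^{1/2}(1+q_\delta). \tag{A.16}$$

*For $K=\mathcal S_n$, $X^T(I-P)H\prec1$.*

**Proof.** Given the $Z_i$, the rows of $U$ are independent, centered and uniformly sub-Gaussian. Thus $\|PU\|^2\prec k$. By (A.2), $\|(I-P)H\|\le C$ and $U^T(I-P)H\prec1$. This settles the unconstrained case.

For $\mathcal M_n$, we apply the composition device used for the least favorable submodel in [15] to the spline coefficients. Let $g=\sum\alpha_jB_j$ attain the distance $q_\delta$. Its coefficient increments are at least $c\delta(\xi_{j+1}-\xi_j)$. There is therefore a function $\phi$, with Lipschitz constant $C/\delta$, such that $\phi(\alpha_j)=h(\xi_j)$.

If $\Pi y=\sum\hat\alpha_jB_j$, each component of $\sum\phi(\hat\alpha_j)B_j$ lies in the range of $P_y$. Since $g\in K$, it follows that

$$\|(I-P_y)H\|\le C+C\delta^{-1}\|\Pi y-g\|\le C+C\delta^{-1}\|Py-g\|\prec1+q_\delta.$$

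Now use $\|P_yU\|\le\|PU\|$, $q_\delta\prec k^{1/2}$ and

$$U^T(I-P_y)H=U^T(I-P)H+(PU)^T(I-P_y)H.$$

These give (A.15) and (A.16).

For the isotonic cone, take $\phi$ to be a Lipschitz extension of $h\circ\psi_0^{-1}$. Then (A.9) gives $\|(I-P_y)H\|\le C\|\Pi y-\psi_0\|\prec n^{1/6}$.

We next bound the number of constant blocks of $\Pi y$. Put $m=\lceil n^{1/2}\rceil$. For $m\le i\le n-m$, let $\mathcal E_i(x)$ be the event

$$\max_{1\le j\le m}\frac{\varepsilon_{i-j+1}+\dots+\varepsilon_i}j<\min_{1\le j\le m}\frac{\varepsilon_{i+1}+\dots+\varepsilon_{i+j}}j+x.$$

An isotonic fit jumps after $i$ exactly when every average of the data ending at $i$ is below every average starting at $i+1$. Hence, w.o.p., a jump after $i$ for any $y\in\mathcal N$ implies $\mathcal E_i(x_n)$, where $x_n=n^{-1/2}\log^5n$.

The isotonic fit to $m$ independent standard normal variables has $\sum_{j\le m}1/j$ blocks on average (Sparre Andersen [18]). Each of its $m-1$ possible jumps has probability at least $\Pr\{\mathcal E_i(0)\}$. Thus $\Pr\{\mathcal E_i(0)\}\le(\log m)/(m-1)$. Shifting the $m$ errors on the right, and noting that $mx_n^2\le n^{-1/3}$ eventually, gives

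$$\Pr\{\mathcal E_i(x_n)\}=E\Big[1_{\mathcal E_i(0)}\exp\Big\{x_n\sum_{j=1}^m\varepsilon_{i+j}-mx_n^2/2\Big\}\Big]\le\frac{C\log n}m.$$

Within each residue class modulo $2m$, these events are independent and their expected number is $O(\log n)$. The number of blocks is therefore $O_\prec(n^{1/2})$, uniformly over $\mathcal N$.

Finally, a union bound shows that, simultaneously for all index intervals $J$,

$$\Big|\sum_{i\in J}U_i\Big|\prec|J|^{1/2},\qquad\Big|\sum_{i\in J}U_i\{h(Z_i)-\bar h_J\}^T\Big|\prec\Big(\sum_{i\in J}|h(Z_i)-\bar h_J|^2\Big)^{1/2},$$

where $\bar h_J$ is the average over $J$. Summing over blocks gives $\|P_yU\|^2\prec n^{1/2}$ and $U^T(I-P_y)H\prec n^{1/4+1/6}$. ∎

### A.5. Expansion of the deficiency

For any of the three estimators $\beta_n$, write $\hat s=\beta_n-\beta_0$ and $t=\bar\beta_n-\beta_0$. Expectations are now restricted to the event that (A.1) holds and $U^TU\ge nI/2$. This event depends only on the covariates and holds w.o.p. Since $\Theta$ is bounded, the restriction changes the risk by less than any power of $n^{-1}$.

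**Lemma 5.** *Let $\omega_n\in[1,m_n]$ be nonrandom and satisfy $\sup_{y\in\mathcal N}|X^T(I-P_y)H|\prec\omega_n$. There is a bounded random vector $\Delta$, conditionally independent of $t$ given the covariates, such that*

$$n(\hat s-t)=A-U^Te+O_\prec(1),\qquad\hat s=t+\Delta+O_\prec(n^{-3/2}\omega_n). \tag{A.17}$$

*Moreover, for every $\eta>0$,*

$$D_n(\beta_n)=\{1+o(1)\}V_n+O(n^\eta\omega_n),\qquad V_n=d^{-1}E|A|^2+E\sum_iv(Z_i)e_i^2. \tag{A.18}$$

**Proof.** In all cases $A\prec n^{1/3}$. For $\mathcal S_n$, (A.2) gives $A\prec1$. For the other cones, use Lemmas 2 and 3(a), passing to subsequences along which $\kappa$ and $\tau$ exist. Also $\|e\|^2\prec m_n$. Conditioning on the $Z_i$ and $\varepsilon$ gives $U^Te\prec m_n^{1/2}$.

The profile criterion $Q(s,u)=\operatorname{dist}^2(y(s,u),K)$ is convex in $s$, with

$$S(s,u):=-\tfrac12\nabla_sQ(s,u)=X^T\{y(s,u)-\Pi y(s,u)\}.$$

By Lemma 4, both $X^T(I-P_y)X$ and $X^T(I-P_y)U$ equal $U^TU+O_\prec(m_n)$ on $\mathcal N$. We have $S(0,0)=U^TUt+A-U^Te$ and $m_n\le n^{1/2}$. Integration along a segment therefore gives

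$$S(s,u)=U^TU(t-u-s)+A-U^Te+O_\prec(1), \tag{A.19}$$

uniformly for $|s|,|u|\le n^{-1/2}\log^2n$.

Furthermore, $U^TU=nI+O_\prec(n^{1/2})$, and $|t|\le n^{-1/2}\log n$ w.o.p. For $u\in\{0,t\}$, it follows that w.o.p. $Q(\cdot,u)$ is strictly convex in the ball $|s|\le n^{-1/2}\log^2n$ and increases outward on its boundary. Its global minimizer is then unique and lies inside the ball. Taking $u=0$ in (A.19) proves the first part of (A.17).

Let $\beta_0+\Delta$ be the same estimator computed from the responses $Y-Ut$. It depends on the errors only through $\varepsilon-Ut$, which is conditionally independent of $t$ by normality. We have $S(\hat s,0)=S(\Delta,t)=0$ w.o.p., and

$$y(\hat s,0)-y(\Delta,t)=-X(\hat s-t-\Delta)-Ht.$$

If $\bar P$ is the average of $P_y$ along this segment, then

$$X^T(I-\bar P)X\,(\hat s-t-\Delta)=-X^T(I-\bar P)H\,t.$$

This proves the second part of (A.17).

Expanding $(U^TU)^{-1}$ about $n^{-1}I$ gives $E|t|^2=d/n+O(n^{-2})$. Since $Et^T\Delta=0$, we also have $Et^T(\hat s-t)=O(n^{\eta-2}\omega_n)$. Conditioning on the $Z_i$ and $\varepsilon$ gives $E|A-U^Te|^2=dV_n+o(1)$. Consequently,

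$$x:=n^2R_n(\beta_n)-n=V_n+O\{n^\eta(\omega_n+V_n^{1/2})\}=o(n).$$

As $D_n=x/(1+x/n)$ and $\eta$ is arbitrary, (A.18) follows. ∎

### A.6. Proof of Theorem 1 (knot threshold)

By (A.4), the operators $g\mapsto P(vg)$ and $g\mapsto v\odot g$ on $\mathcal S_n$ differ by $o(1)$ in norm. Comparing their traces gives

$$E\sum_iv(Z_i)(P\varepsilon)_i^2=\sum_jv(\xi_j)+o(k)\sim k\int_0^1v\,dz. \tag{A.20}$$

For $K=\mathcal S_n$, we have $\|e-P\varepsilon\|\le C$ and $A\prec1$, and we may take $\omega_n=1$. Thus (A.18) proves (a).

For $K=\mathcal M_n$, the parameter of Lemma 3 is $\tau=1/(3\theta^3)$. Suppose first that $\theta<\infty$. Since $\|e-P\varepsilon\|\le C+q_0$, Lemma 3(c) and (A.20) give

$$E\sum_iv(Z_i)e_i^2\sim k\int_0^1v\,dz. \tag{A.21}$$

By Lemma 3(a) and (A.16), we may take $\omega_n=kn^{-c}$ for a small $c>0$. Hence

$$D_n(\hat\beta_n)\sim k\int_0^1v\,dz+d^{-1}E|A|^2.$$

If $\theta<1$, choose $\delta$ and $\tau'$ so that $(1-\delta)^2\tau'>1/3$. Lemma 3(a) then gives $E|A|^2=o(k)$, proving (b).

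If $\theta\ge1$, Lemma 3(b), together with Lemma 3(a) for arbitrarily small $\delta$, gives $E|A|^2=n^{2/3-\tau+o(1)}$. This proves (c) for finite $\theta$. In the case $\theta=\infty$, the same bounds give $E|A|^2=n^{2/3+o(1)}$, while the other terms of (A.18) are $O(kn^\eta)$. ∎

For Remark 2, observe that the unconstrained fit $P(Y-X\tilde\beta_n)$ is within $O_\prec(1)$ of $\tilde g$. When $\tau<2/3$, Lemma 3(b) places $\tilde g$ at a polynomially growing distance from $\mathcal M_n$.

### A.7. Proof of Theorem 2 (many knots)

Take $\omega_n=m_n\le n^{1/2}$. Since $U^Te\prec n^{1/4}$, (A.7) and (A.17) show that $n^{2/3}(\hat s-t)\to-b_\kappa$ in $L_2$ on the event specified before Lemma 5. The bias statement follows because $t$ has conditional mean zero. Equations (A.7) and (A.18) give $n^{-2/3}D_n\to|b_\kappa|^2/d$. Undoing the normalization yields the stated formulas. The last assertion follows from $\Phi_\kappa'>0$. ∎

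### A.8. Proof of Theorem 3 (constant conditional mean)

The range of every $P_y$ contains the constant vectors. Thus $A=0$ and $(I-P_y)H=0$, and we may take $\omega_n=1$ in (A.18).

If $k=o(n^{1/3})$, Lemma 3(c) again gives (A.21). If $\kappa>0$, or for the isotonic estimator, apply (A.7). For finite $\kappa$, Lemma 1 shows that

$$0<\Phi_\kappa(x)-x\Phi_\kappa'(x)<\kappa.$$

For $\kappa=\infty$, this expression equals $(2M/3)x^{2/3}$ and $n^{1/3}=o(k)$. Comparison with Theorem 1(a) completes the proof. ∎

### A.9. Proof of Theorem 4 (likelihood ratio test)

Expand $Q(\cdot,0)$ about its minimizer, using Lemma 4, and apply (A.17) with $\omega_n=m_n$. This gives

$$\mathrm{lrt}_n=\hat s^T\{U^TU+O_\prec(m_n)\}\hat s=|\zeta+\mu|^2+O_\prec(m_n/n),$$

where $\zeta=(U^TU)^{1/2}t$ and $\mu=(U^TU)^{1/2}\Delta$. Given the covariates, $\zeta$ is standard normal and independent of $\mu$. By (A.17),

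$$\mu\prec n^{-1/6},\qquad E|\mu|^2=\{1+o(1)\}dV_n/n+O(n^{\eta-1}).$$

Conditionally on $\mu$, the variable $|\zeta+\mu|^2$ is noncentral chi-square. Its density near $x_\alpha$ is bounded uniformly in $\mu$, so the remainder changes the rejection probability by $O(m_nn^{\eta-1})$. The Poisson mixture representation gives

$$\Pr(|\zeta+\mu|^2>x_\alpha\mid\mu)=\alpha+f_{d+2}(x_\alpha)|\mu|^2+O(|\mu|^4).$$

Take expectations and use $d\,f_{d+2}(x)=xf_d(x)$ and (A.18). ∎
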